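# Universal Pruning of Graph Scattering Transforms at Stretched-Exponential Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph scattering transform (GST) with $J$ filters has $J^L$ nodes in its $L$th layer. Pruning reduces this number in practice, but existing methods remain exponential in the worst case. This paper shows that the exponential growth is not intrinsic. For the usual tight wavelet banks, a weighted subtree with $\exp(O(\sqrt L\log L))$ nodes preserves squared scattering distances up to any fixed additive error. The subtree is drawn without seeing any data. Its guarantee holds for every signal on every graph with nonnegative weights, whatever the number of vertices, and it inherits all stability bounds of the full transform in mean square. The proof rests on the fact that the spectral moments of a feature are submartingales along an energy-weighted random path. Under our hypotheses, which concern only the magnitudes of the filters, the exponent $1/2$ is optimal. Even for smooth filters on weighted path graphs, $\exp(\Omega(L^{1/3}))$ nodes are necessary. Exponential growth returns if reweighting is forbidden, or if negative edge weights are allowed.

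## 1 Introduction

Graph scattering transforms are graph convolutional networks whose filters are prescribed wavelets [4]–[7]. They need no training, conserve energy, and admit stability guarantees. Their main drawback is size. Every feature is passed through every filter, so the architecture is a tree that grows exponentially with depth.

Ioannidis, Chen and Giannakis [1] proposed to prune this tree. Their pruned GST drops a branch when its share of the parent's energy is below a threshold. The tree is selected on training data and then frozen. The method works well empirically, and the selected trees differ between application domains. As its authors note, however, the worst-case size is still exponential. Nor is there a bound on how much of the transform is lost.

This leaves open the question behind their work. How many nodes must a fixed tree have in order to stand in for the full GST, and does the tree have to be adapted to the graph? One might expect that $e^{\Omega(L)}$ nodes are needed, since different graphs could send their energy down unrelated branches. We show that graphs with nonnegative weights cannot do this.

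### 1.1 Contributions

Let $K(L,\varepsilon)$ be the least size of a random weighted tree that is independent of the input, is unbiased, and reproduces squared scattering distances within $\varepsilon$ (Definition 1). Our results are as follows.

1. For every tight bank with continuous power responses, $K=e^{o(L)}$. For diffusion wavelets, tight Hann wavelets and polynomial filters, $K\le\exp(O(\sqrt L\log L))$. The bound is independent of the graph and of its size (Theorem 1).
2. For each of these families of nonconstant power responses, there is a choice of filter signs for which $K\ge\exp(\Omega(\sqrt L))$ (Theorem 2). The worst-case growth rate is therefore $\exp(L^{1/2+o(1)})$.
3. For the standard smooth wavelets themselves, $K\ge\exp(\Omega(L^{1/3}))$, already on paths with $\lceil L^{1/3}\rceil$ vertices (Theorem 3). Their growth is thus stretched-exponential too. We do not determine the exponent within $[1/3,1/2]$ in this case.

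The results are asymptotic in $L$. We make no claim about savings at the small depths used in current experiments.

## 2 Related work

### 2.1 Scattering transforms

Scattering was introduced by Mallat [2] and extended to graphs in [4]–[7]. That the modulus moves energy toward low frequencies is a basic theme of [2], and it underlies the energy decay estimates of [9], [10]. Lemma 1 uses the same mechanism, through the elementary inequality behind the Beurling–Deny criterion.

Energy decay limits the depth that has to be computed. However, the general decay factor on $N$-vertex graphs in [4] is $1-2/N$, and Euclidean decay can be arbitrarily slow [11]. We bound the width of a layer, whether or not its energy has decayed.

### 2.2 Pruning and path sampling

Bruna and Mallat [3] keep only frequency-decreasing paths, on which the energy of images is observed to concentrate. The closest earlier works are [1] and the random-path method SCRAPL [12]. The latter proves that uniform path sampling gives unbiased gradients of a scattering loss, and proposes a data-dependent sampling heuristic. We know of no earlier subexponential bound on the number of paths needed to approximate a GST layer on arbitrary graphs.

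### 2.3 Probabilistic tools

The view of scattering energy as a measure on paths goes back to [2]. Without the modulus, our random path would be a sequence of quantum nondemolition measurements, whose martingale structure is known [13]. Our sampling law is a blockwise universal code, in the spirit of codes for piecewise stationary sources [14]. The truncation argument that turns a likelihood-ratio bound into a sample size is that of Chatterjee and Diaconis [15].

## 3 Background

### 3.1 Graph shifts and filter banks

Fix a compact interval $\mathcal I$ with $[0,1]\subseteq\mathcal I\subseteq[-1,1]$. A shift matrix $S\in\mathbb R^{N\times N}$ is *admissible* if it is symmetric, has nonnegative entries, and has spectrum in $\mathcal I$. Examples are the normalized adjacency matrix, its lazy version, and $I-\mathcal L/\lambda_{\max}$ for a graph Laplacian $\mathcal L$. The number $N$ is unrestricted.

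A *tight bank* consists of $J\ge2$ real functions $h_j$ on $\mathcal I$ whose *power responses* $g_j=h_j^2$ sum to one. We use either of two conditions.

**(A)** $g_j(\lambda)=\sum_{k\ge0}a_{jk}\lambda^k$, with $\Gamma:=\sum_j\sum_{k\ge1}|a_{jk}|<\infty$.

**(B)** Each $|h_j|$ is Lipschitz, and some linear combination $u=\sum_ju_jg_j$ satisfies, on $\mathcal I$,

$$u(\lambda)-u(\lambda')\ge\lambda-\lambda'\qquad(\lambda\ge\lambda').\tag{1}$$

The tight diffusion wavelets of [7], on $[0,1]$, have power responses

$$1-\lambda,\quad\lambda-\lambda^2,\quad\lambda^2-\lambda^4,\quad\dots,\quad\lambda^{2^{J-2}}.$$

They satisfy (A) with $\Gamma=2(J-1)$. Every polynomial bank with $\sum_jh_j^2\le1$, such as that of [5], is also covered. One appends the filter $(1-\sum_jh_j^2)^{1/2}$ and ignores the paths that use it.

The tight Hann bank [8] has $h_j=\sqrt{8/9}\,\cos^2(\pi(t-j)/3)$ for $|t-j|\le3/2$ and zero elsewhere, with $t$ an increasing affine function of $\lambda$. It satisfies (B). Indeed, on $|t-k|\le1/2$ we have $\sum_jjg_j=k+g_{k+1}-g_{k-1}$, whose derivative has a positive minimum.

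### 3.2 Graph scattering transforms

An *input* is a pair $(S,x)$ with $S$ admissible and $x\in\mathbb R^N$. Tree nodes are words $p$ over $[J]=\{1,\dots,J\}$, and their features are

$$z_\emptyset=x,\qquad z_{(p,j)}=|h_j(S)z_p|.$$

A *pooling map* $U$ is a nonexpansive map into a Hilbert space with $U(0)=0$. Examples are the identity, the norm, and the average $\mathbf 1^\top z/\sqrt N$. Layer $\ell$ of the GST is $\Phi_\ell=(\phi_p)_{|p|=\ell}$, where $\phi_p=U(z_p)$. Primes mark the quantities of a second input.

For $x\ne0$, tightness makes $P(p)=\|z_p\|^2/\|x\|^2$ the law of a random path $j_1,j_2,\dots$. Let $\hat z_t$ be the feature reached after $t$ steps, normalized to unit length. Write $\mathbb E_t$ for expectation given these steps, and $\langle F\rangle_t=\hat z_t^\top F\hat z_t$. The next filter has conditional law

$$q_t(j)=\langle g_j(S)\rangle_t .$$

Given the first $t$ steps, the rest of the path is the random path of the input $(S,\hat z_t)$.

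## 4 Universally pruned graph scattering transforms

**Definition 1.** A *pruning scheme* of depth $L$ is a random family of weights $w_p\ge0$, $|p|\le L$, that does not depend on the input and satisfies $\mathbb Ew_p=1$. Its output is $\Psi_\ell=(\sqrt{w_p}\,\phi_p)_{|p|=\ell}$. Its *size* is the expected number of nodes that have positive weight or are ancestors of such nodes.

The scheme is *$\varepsilon$-accurate* if, for all pairs of inputs, all pooling maps and all $\ell\le L$,

$$\mathbb E\,\Big|\,\|\Psi_\ell-\Psi_\ell'\|^2-\|\Phi_\ell-\Phi_\ell'\|^2\Big|\le\varepsilon\,(\|x\|^2+\|x'\|^2).\tag{2}$$

The infimum of the sizes of such schemes is $K(L,\varepsilon)$.

The size counts graph filter applications. The two inputs may lie on different graphs, as in graph classification.

### 4.1 Pruning rule

The rule comes from the following observation.

**Lemma 1.** For every input and every integer $k\ge0$, the spectral moment $\langle S^k\rangle_t$ is a submartingale with values in $[-1,1]$.

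A bounded submartingale has a bounded total amount of drift and of quadratic variation. The law $q_t$ therefore changes little within most blocks of $\sqrt L$ layers. Inside such a block, the path resembles independent draws from an unknown distribution, and an urn can imitate all such distributions at once.

Split the layers into consecutive blocks of length $b$, the last possibly shorter. If filter $j$ has been used $n_j$ times so far in the current block, choose it next with probability

$$\frac{n_j+1}{n_1+\dots+n_J+J}.$$

Reset the counts at each new block, and call the resulting path law $Q$. Draw $m$ independent paths of length $L$ from $Q$, and set

$$w_p=\frac{\#\{\text{sampled paths through }p\}}{m\,Q(p)}.\tag{3}$$

This is a pruning scheme of size at most $1+mL$. The law $Q$ depends on neither the graph, the signal, nor the shapes of the filters.

### 4.2 Rate-distortion tradeoff

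The single law $Q$ nearly dominates the path law of every input.

**Lemma 2.** Let $0<\gamma<1$. Assume (A) or (B), and take $b=\lceil\sqrt L\rceil$. For every input and every $\ell\le L$,

$$P\{p\in[J]^\ell:\ P(p)>e^RQ(p)\}\le\gamma,\qquad R=C\sqrt L\,\log(JL)\log(2/\gamma).\tag{4}$$

The constant $C$ depends only on the power responses, and $C=O(\Gamma+J)$ under (A). If the $g_j$ are merely continuous, the inequality holds with $R=o(L)$ for a suitable $b=b(L)$.

**Theorem 1.** Let $0<\varepsilon<1$. Under (A) or (B), the scheme (3) achieves

$$K(L,\varepsilon)\le\exp\!\big(C\sqrt L\,\log(JL)\log(2/\varepsilon)\big),$$

with $C$ as in Lemma 2 up to an absolute factor. For every tight bank with continuous power responses, $\log K(L,\varepsilon)=o(L)$.

For average pooling and $\ell\ge1$, nonnegativity of $z_p$ gives $\|\Phi_\ell\|^2\ge\|x\|^2/N$. Replacing $\varepsilon$ by $\varepsilon/N$ therefore makes the error relative to the pooled energy.

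Guarantee (2) concerns one pair of inputs at a time. After clipping large coordinates, one deterministic tree serves all inputs of a given size simultaneously.

**Corollary 1.** Assume (A) or (B), and fix $N$ and $U$. Take $R$ from (4) with $\gamma=(\varepsilon/8)^2$. Let $f_p$ be the projection of $\phi_p/\sqrt{Q(p)}$ onto the ball of radius $e^{R/2}$. There is a list of

$$m\le N^2\exp\!\big(C'\sqrt L\,\log(JL)\log(2/\varepsilon)\big)$$

paths, whose prefixes of length $\ell$ we denote by $p_{i,\ell}$, such that

$$\Big|\frac1m\sum_{i=1}^m\langle f_{p_{i,\ell}},f'_{p_{i,\ell}}\rangle-\langle\Phi_\ell,\Phi_\ell'\rangle\Big|\le\varepsilon$$

for all admissible $N\times N$ shifts $S,S'$, all unit signals $x,x'$, and all $\ell\le L$.

## 5 Stability and optimality of universal pruning

### 5.1 Stability to data and structural perturbations

The stability analysis of [1] uses margin conditions to ensure that a perturbation does not change the tree. No such condition is needed here.

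**Proposition 1.** For two inputs on the same vertex set, put $d=\|\sum_j(h_j(S)-h_j(S'))^2\|^{1/2}$. Every pruning scheme satisfies

$$\mathbb E\|\Psi_\ell-\Psi_\ell'\|^2=\|\Phi_\ell-\Phi_\ell'\|^2\le\big(\|x-x'\|+\ell d\,\|x\|\big)^2 .$$

The inequality is the standard one for the full GST; see [5], [6]. The equality transfers any other stability bound to the pruned transform in mean square.

### 5.2 Lower bounds on the size of the tree

Call the power responses *nondegenerate* if (1) holds, for some combination $u$, on a closed interval $\mathcal I_0\subset(0,1)$ of positive length. This follows from (B). It also follows from (A), unless all $g_j$ are constant.

Theorem 1 is insensitive to the signs of the filters. In this generality its exponent cannot be improved.

**Theorem 2.** Let the $g_j$ be continuous and nondegenerate. Let $\chi:\mathcal I\to\{\pm1\}$ take both values in every subinterval, and put $h_j=\chi\sqrt{g_j}$. There is $c>0$ such that, for all large $L$,

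$$K(L,1/4)\ge\exp(c\sqrt L).$$

For each $L$ the proof uses only finitely many values of $\chi$. Piecewise constant signs depending on $L$ would therefore do equally well. The next result needs no sign changes, and applies directly to the tight diffusion and Hann wavelets.

**Theorem 3.** Suppose the power responses are nondegenerate and the $h_j$ are $C^\infty$ near $\mathcal I_0$. There is $c>0$ such that, for all large $L$,

$$K(L,1/4)\ge\exp(cL^{1/3}).$$

This holds even if accuracy is required only on weighted paths with loops on $\lceil L^{1/3}\rceil$ vertices.

### 5.3 The roles of reweighting and positivity

Reweighting is necessary. If $x$ is a nonnegative eigenvector with eigenvalue $\lambda$, then $P(p)=\prod_tg_{j_t}(\lambda)$. Suppose two filters overlap at $\lambda$, so that $\bar g=\max_jg_j(\lambda)<1$. Any unweighted selection that retains half the energy of layer $L$ then has at least $\bar g^{-L}/2$ nodes. This includes the selection of [1], even when it is tuned to that input.

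Nonnegative edge weights are necessary too.

**Proposition 2.** The bank $(\cos2\pi\lambda,\sin2\pi\lambda)$ satisfies (A). If shifts with negative entries are allowed, every $1/4$-accurate scheme for this bank has size at least $2^{L-2}$.

## 6 Conclusions

On graphs with nonnegative weights, the spectrum of a scattering feature changes slowly along a typical path. A tree of stretched-exponential size, chosen without data, can therefore replace the full GST. For prescribed nonconstant power responses satisfying (A) or (B), its optimal size is $\exp(L^{1/2+o(1)})$ in the worst case over filter signs. For smooth wavelets the exponent lies between $1/3$ and $1/2$, and its value remains open.

## 7 Proofs

### 7.1 Proof of Lemma 1

If $F$ has nonnegative entries, then $|f|^\top F|f|\ge f^\top Ff$. With $f_j=h_j(S)\hat z_t$, this gives

$$\mathbb E_t\langle S^k\rangle_{t+1}=\sum_j|f_j|^\top S^k|f_j|\ge\sum_jf_j^\top S^kf_j=\langle S^k\rangle_t .$$

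The range follows from $\|S\|\le1$. ∎

We will also use that every submartingale $(Y_i)$ in $[-1,1]$ satisfies

$$\sum_i\mathbb E(Y_{i+1}-Y_i)^2\le4 .\tag{5}$$

Indeed, the increment of $(Y_i+1)^2$ is $(Y_{i+1}-Y_i)^2+2(Y_i+1)(Y_{i+1}-Y_i)$, and the second term has nonnegative mean.

Throughout the proofs, set

$$r_t=\langle S\rangle_t,\qquad\sigma_t=\|(S-r_t)\hat z_t\|,\qquad\bar u=\max_j|u_j|.$$

If (1) holds on an interval containing the spectrum, then $(u(\lambda)-u(r_t))(\lambda-r_t)\ge(\lambda-r_t)^2$ there. Since $\langle S-r_t\rangle_t=0$, it follows that

$$\langle u(S)(S-r_t)\rangle_t\ge\sigma_t^2 .\tag{6}$$

### 7.2 Proof of Lemma 2

**Step 1: reduction to a forecasting error.** Fix $0<\eta\le1/J$ and put $B=\log(1+1/\eta)$. For probability vectors $q,\theta$ on $[J]$, let

$$D(q,\theta)=\sum_j(q(j)+\eta)\log\frac{q(j)+\eta}{\theta(j)+\eta}\in[0,2B].$$

Let $\bar t=b\lfloor t/b\rfloor$ be the start of the block containing $t$. Let $\theta_t$ be a probability vector given by a fixed function of $(S,\hat z_t)$. Suppose that, for all inputs,

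$$\mathbb E\sum_{t<L}D(q_t,\theta_{\bar t})\le V.\tag{7}$$

We claim that the inequality in (4) holds with

$$R=\lceil L/b\rceil J\log(b+1)+LJ\eta(1+B)+2(V+bB)\lceil\log_2(2/\gamma)\rceil+B\sqrt{2L\log(2/\gamma)}.\tag{8}$$

A word of length $n\le b$ with letter counts $n_j$ has urn probability

$$\binom{n+J-1}{J-1}^{-1}\binom{n}{n_1,\dots,n_J}^{-1}\ge(b+1)^{-J}\prod_j\theta(j)^{n_j}$$

for every probability vector $\theta$. Apply this in each block to $(\theta_{\bar t}+\eta)/(1+J\eta)$. Since $P(p)=\prod_{t<\ell}q_t(j_{t+1})$, we obtain

$$\log\frac{P(p)}{Q(p)}\le\lceil L/b\rceil J\log(b+1)+LJ\eta+\sum_{t<\ell}X_t,\qquad X_t=\log\frac{q_t(j_{t+1})+\eta}{\theta_{\bar t}(j_{t+1})+\eta}.$$

Here $|X_t|\le B$ and $\mathbb E_tX_t\le D(q_t,\theta_{\bar t})+J\eta B$. By the Azuma–Hoeffding inequality, $\sum_{t<\ell}(X_t-\mathbb E_tX_t)$ exceeds the last term of (8) with probability at most $\gamma/2$.

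To bound the sum in (7), we use Khas'minskii's restart argument. At any block boundary, the future is the random path of another input. The remaining sum thus has conditional mean at most $V$, and exceeds $2V$ with conditional probability at most $1/2$. Restart at the first boundary at which the sum accumulated since the last restart exceeds $2V$. Each overshoot is at most $2bB$. Hence the total exceeds $2k(V+bB)$ with probability at most $2^{-k}$. Taking $k=\lceil\log_2(2/\gamma)\rceil$ proves the claim.

**Step 2: condition (A).** Take $\theta_t=q_t$, and let $H(q)=\sum_j(q(j)+\eta)\log(q(j)+\eta)$. The oscillation of $H$ is at most $(1+J\eta)\log J\le2B$, and

$$D(q',q)=H(q')-H(q)-\sum_j\log(q(j)+\eta)\,(q'(j)-q(j)).$$

The logarithms in the sum are bounded in absolute value by $B$. For $s<t$, Lemma 1 gives

$$|\mathbb E_sq_t(j)-q_s(j)|\le\sum_{k\ge1}|a_{jk}|\,\big(\mathbb E_s\langle S^k\rangle_t-\langle S^k\rangle_s\big).$$

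Along deterministic times $t_0<t_1<\cdots$, both the $H$ terms and the moment terms telescope in expectation. Therefore

$$\sum_i\mathbb ED(q_{t_{i+1}},q_{t_i})\le2B+2\Gamma B .$$

Apply this to the times $0,\ a,\ b,\ b+a,\ 2b,\dots$ for each $a=1,\dots,b-1$. Since $D\ge0$, we may take $V=2(1+\Gamma)bB$.

**Step 3: condition (B).** Take $\theta_t(j)=g_j(r_t)$. Let $\tilde r_{t+1}$ be the Rayleigh quotient of $h_{j_{t+1}}(S)\hat z_t$, before the modulus is applied. Then $\mathbb E_t\tilde r_{t+1}=r_t$ and $r_{t+1}\ge\tilde r_{t+1}$. So $r_0,\tilde r_1,r_1,\tilde r_2,\dots$ is a submartingale. By (6),

$$\mathbb E_t\big[u_{j_{t+1}}(\tilde r_{t+1}-r_t)\big]=\langle u(S)(S-r_t)\rangle_t\ge\sigma_t^2 .$$

Cauchy–Schwarz and (5) give $\sum_t\mathbb E\sigma_t^4\le4\bar u^2$, and hence $\sum_{t<L}\mathbb E\sigma_t^2\le2\bar u\sqrt L$. Applying (5) to the time sequences of Step 2 gives $\sum_{t<L}\mathbb E(r_t-r_{\bar t})^2\le4b$.

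The function $2y^2\log y-y^2+1$ and its derivative vanish at $y=1$, and its second derivative is $4+4\log y$. It is therefore at most $(2+B)(y-1)^2$ for $0<y^2\le e^B$. Taking $y^2=(q(j)+\eta)/(\theta(j)+\eta)$, multiplying by $\theta(j)+\eta$ and summing yields

$$D(q,\theta)\le(2+B)\,\|\sqrt{q+\eta}-\sqrt{\theta+\eta}\|^2\le(2+B)\,\|\sqrt q-\sqrt\theta\|^2 .$$

Now $\sqrt{q_t(j)}=\||h_j|(S)\hat z_t\|$. The triangle inequality and the Lipschitz assumption give

$$\|\sqrt{q_t}-\sqrt{\theta_{\bar t}}\|^2\le C\|(S-r_{\bar t})\hat z_t\|^2=C\big(\sigma_t^2+(r_t-r_{\bar t})^2\big).$$

Thus we may take $V=CB(\sqrt L+b)$.

Under either condition, substituting $b=\lceil\sqrt L\rceil$ and $\eta=1/(JL)$ in (8) proves (4).

**Step 4: continuous responses.** Take $\theta_t=q_t$, and fix $b$ and $\eta$. Approximate each $g_j$ uniformly within $\zeta$ by a polynomial. We have $D(q,\theta)\le\|q-\theta\|^2/\eta$. Lemma 1 and (5), applied to the finitely many moments involved, then allow

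$$V=(8J\zeta^2L+C_\zeta b)/\eta .$$

Since $\zeta$ is arbitrary, we may take $V=o(L)$. By (8),

$$\limsup_{L\to\infty}R/L\le J\log(b+1)/b+J\eta(1+B).$$

The right side tends to zero as $b\to\infty$ and $\eta\to0$. ∎

### 7.3 Proof of Theorem 1

Let $0\le a_p\le P(p)$ for $|p|=\ell$, and consider $\sum_p(w_p-1)a_p$. The nodes with $P(p)>e^RQ(p)$ contribute at most $2\gamma$ in expected absolute value. The contribution of the others is a centered average of $m$ independent terms, each of variance at most $\sum a_p^2/Q(p)\le e^R$. Hence

$$\mathbb E\Big|\sum_p(w_p-1)a_p\Big|\le2\gamma+\sqrt{e^R/m}.$$

Since $\|\phi_p-\phi_p'\|^2\le2\|x\|^2P(p)+2\|x'\|^2P'(p)$, we can write

$$\|\phi_p-\phi_p'\|^2=2\|x\|^2a_p+2\|x'\|^2a_p',\qquad0\le a_p\le P(p),\quad0\le a_p'\le P'(p).$$

Taking $\gamma=\varepsilon/8$ and $m=\lceil16e^R/\varepsilon^2\rceil$ gives (2). Both size bounds follow from Lemma 2. ∎

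### 7.4 Proof of Corollary 1

Clipping occurs only where $P(p)>e^RQ(p)$. Thus $\mathbb E_Q\|f_p-\phi_p/\sqrt{Q(p)}\|^2\le\gamma$. It follows that $\mathbb E_Q\langle f_p,f_p'\rangle$ is within $2\sqrt\gamma=\varepsilon/4$ of $\langle\Phi_\ell,\Phi_\ell'\rangle$.

Describe an input by $(h_1(S),\dots,h_J(S),x)$. This point lies in the unit ball of a normed space of dimension $JN^2+N$, the norm being the largest of the component norms. The feature $z_p$ is $(L+1)$-Lipschitz in this point, and $Q(p)\ge(b+J)^{-L}$. So there is a finite net of inputs that approximates every $\langle f_p,f_p'\rangle$ within $\varepsilon/4$, uniformly in $p$, and whose cardinality has logarithm

$$O\big(JN^2\,[R+L\log(L+J)+\log(2/\varepsilon)]\big).$$

Also $|\langle f_p,f_p'\rangle|\le e^R$. Sample $m$ paths from $Q$, where $m$ is a large multiple of $e^{2R}/\varepsilon^2$ times the displayed quantity. Hoeffding's inequality and a union bound show that, with positive probability, the empirical means are within $\varepsilon/4$ of their expectations for all net pairs and all layers. Adding the errors proves the claim. ∎

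### 7.5 Proof of Proposition 1

The equality follows from $\mathbb Ew_p=1$. Let $e_\ell^2=\sum_{|p|=\ell}\|z_p-z_p'\|^2$. The modulus is nonexpansive, the stacked filters form an isometry, and each layer has energy $\|x\|^2$. Hence $e_{\ell+1}\le e_\ell+d\|x\|$. Finally, $\|\Phi_\ell-\Phi_\ell'\|\le e_\ell$. ∎

### 7.6 Proof of Theorem 2

The remaining lower bounds use the following lemma.

**Lemma 3.** Consider finitely many inputs with unit signals, indexed by $\beta$, and sets $\mathcal A_\beta\subseteq[J]^L$ with $P_\beta(\mathcal A_\beta)\ge1/2$. Suppose each path belongs to at most a fraction $\alpha$ of these sets. Then every scheme that is $1/4$-accurate on their graphs has size at least $1/(4\alpha)$.

*Proof.* Let $Z=\sum_{|p|=L}w_pP_\beta(p)$. Taking $x'=0$ and $U$ the identity in (2) gives $\mathbb E|Z-1|\le1/4$. Let $\mathcal M$ be the event that all weights on $\mathcal A_\beta$ vanish. Then

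$$\Pr(\mathcal M)\le\mathbb E|1-Z|+\mathbb E[Z\,1_{\mathcal M}]\le\tfrac14+P_\beta(\mathcal A_\beta^c)\le\tfrac34 .$$

So $\mathcal A_\beta$ contains at least $1/4$ retained nodes in expectation. Average over $\beta$. ∎

**Step 1: a family of hidden random walks.** Choose $[\lambda_*-2\varrho,\lambda_*+2\varrho]\subseteq\mathcal I_0$, and put

$$k=\lfloor c_0\sqrt L\rfloor,\qquad b=\lfloor L/(k+1)\rfloor,\qquad\delta=32\bar u/\sqrt b .$$

For $c_0$ small and $L$ large, we have $k\delta^2\le\varrho^2/8$.

Fix $\beta\in\{0,1\}^k$. For sign strings $s$ of length at most $L$, define $\lambda_\emptyset=\lambda_*$ and $\lambda_{(s,\pm)}=\lambda_s\pm\delta_s$. Here $\delta_s=\delta\beta_i$ if $|s|=ib$ with $1\le i\le k$ and $|\lambda_s-\lambda_*|<\varrho$. Otherwise $\delta_s=0$.

Let $P^0_\beta$ be the following path law. Draw independent uniform signs $s_1,\dots,s_L$. Given these, draw each $j_t$ independently from $(g_j(\lambda_{s_1\dots s_t}))_j$.

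The hidden frequency is constant on each block $ib<t\le(i+1)b$, $0\le i\le k$. Let $\hat u_i$ be the mean of $u_{j_t}$ over this block. By Chebyshev's inequality, $\hat u_i$ differs from $u$ at the hidden frequency by $\delta/4$ or more with probability at most $1/64$. Call such a block failed.

Set $\hat\beta_i=1$ if $|\hat u_i-\hat u_{i-1}|\ge\delta/2$, and $\hat\beta_i=0$ otherwise. By Kolmogorov's inequality, the walk reaches distance $\varrho$ from $\lambda_*$ with probability at most $1/8$. If it does not, (1) gives $\hat\beta_i=\beta_i$ unless block $i-1$ or block $i$ fails. By Markov's inequality, more than $k/4$ indices are affected by failures with probability at most $1/8$.

Let $\mathcal A_\beta$ be the set of paths for which $\hat\beta$ and $\beta$ differ in at most $k/4$ places. Then $P_\beta^0(\mathcal A_\beta)\ge3/4$. By Hoeffding's inequality, each path lies in at most a fraction $e^{-k/8}$ of these sets. By Lemma 3, it remains to approximate $P^0_\beta$ by scattering laws.

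**Step 2: realizing the walk.** Assign three vertices to each string $s$. Let $S_0$ be the direct sum of the blocks

$$\lambda_sI+\frac{\delta_s}{\sqrt2}\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.$$

Block $s$ has the orthonormal eigenvectors $y_s=(1,0,-1)/\sqrt2$ and $v_{s,\pm}=(1,\pm\sqrt2,1)/2$, with eigenvalues $\lambda_s$ and $\lambda_s\pm\delta_s$. The modulus splits the middle frequency evenly between the other two:

$$|y_s|=(v_{s,+}+v_{s,-})/\sqrt2 .$$

Let $O$ exchange $v_{s,\pm}$ with $y_{(s,\pm)}$ for $|s|<L$, and fix the remaining basis vectors. It is a symmetric involution that commutes with $S_0$. For $H_j=O\sqrt{g_j}(S_0)$,

$$H_j|y_s|=\sum_\pm\sqrt{g_j(\lambda_{(s,\pm)})/2}\;y_{(s,\pm)} .$$

Different strings occupy disjoint vertices. Scattering $x=|y_\emptyset|$ with the matrices $H_j$ therefore gives

$$z_p=\sum_{|s|=L}\ \prod_{t\le L}\sqrt{g_{j_t}(\lambda_{s_1\dots s_t})/2}\ \,|y_s|\qquad(|p|=L).$$

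Its path law is exactly $P^0_\beta$.

**Step 3: realizing the filters.** For large $L$ the row sums of $S_0$ are below one, so $a=(I-S_0)\mathbf 1$ is a positive vector. Add a vertex with basis vector $e$, and extend $\mathbf 1$, $a$ and $x$ by zero. Let $W=\exp(\vartheta(\mathbf 1e^\top-e\mathbf 1^\top))$, an orthogonal matrix. Expanding in $\vartheta$,

$$W(S_0\oplus1)W^\top=S_0\oplus1+\vartheta(ae^\top+ea^\top)+\tfrac{\vartheta^2}{2}\big(a\mathbf 1^\top+\mathbf 1a^\top-2(\mathbf 1^\top a)ee^\top\big)+O(\vartheta^3).$$

All entries are strictly positive for small $\vartheta>0$.

Choose a common eigenbasis of $S_0$ and $O$. For each basis vector, move the eigenvalue of $S_0$ to a nearby point at which $\chi$ equals the eigenvalue of $O$. Call the result $\tilde S_0$. If the moves are small enough, $S=W(\tilde S_0\oplus1)W^\top$ still has positive entries and has spectrum in $[0,1]$. It is thus admissible.

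As $\vartheta$ and the moves tend to zero, $h_j(S)\to H_j\oplus h_j(1)$. The path law of $(S,x)$ therefore tends to $P^0_\beta$, and eventually gives $\mathcal A_\beta$ probability at least $1/2$. Lemma 3 yields $K(L,1/4)\ge e^{k/8}/4$. ∎

### 7.7 Proof of Theorem 3

We construct paths along which the feature stays concentrated near one vertex and advances slowly. The filters chosen on the way reveal the loop weights of the visited vertices.

Write $\mathcal I_0=[\lambda_*,\lambda_*+\varrho]$. Let $M$ be a large integer, and put

$$N=\lceil L^{1/3}\rceil,\qquad\delta=\varrho/(4N),\qquad\kappa=\delta/M .$$

Constants $c,C$ depend only on the bank. We fix $M$ first and then take $L$ large, so that $\delta\le1/M$, or equivalently $\delta^2\le\kappa$.

For $\beta\in\{0,1\}^N$, let

$$\lambda_n=\lambda_*+(2n+\beta_n)\delta,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad S=\Lambda+\kappa A,$$

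where $A$ is the adjacency matrix of the $N$-vertex path. Take $x=e_1$. The spectrum lies in $\mathcal I_0$, consecutive gaps $\lambda_{n+1}-\lambda_n$ lie in $[\delta,3\delta]$, and all $\hat z_t$ are nonnegative.

**Step 1: a commutator estimate.** Write $H_j=h_j(S)$. For symmetric $F$,

$$H_jFH_j=\tfrac12(H_j^2F+FH_j^2)-\tfrac12[H_j,[H_j,F]].\tag{9}$$

Let $Y=[S,[S,F]]$. For every $\xi\in\mathcal I_0$,

$$\langle[H_j,[H_j,F]]\rangle_t=h_j'(\xi)^2\langle Y\rangle_t+O\big(\|Y\|\,\|(S-\xi)\hat z_t\|\big).\tag{10}$$

To see this, work in an eigenbasis of $S$. The double commutator on the left is the entrywise product of $Y$ with the smooth kernel

$$\Big(\frac{h_j(s)-h_j(s')}{s-s'}\Big)^2=h_j'(\xi)^2+(s-\xi)K_1(s,s')+(s'-\xi)K_2(s,s').$$

The kernels $K_1,K_2$ are smooth, with derivative bounds uniform in $\xi$. After a smooth periodic extension, each has an absolutely convergent Fourier series. Entrywise multiplication by one Fourier mode is multiplication on both sides by diagonal unitaries. So entrywise multiplication by $K_1$ or $K_2$ increases the operator norm by at most a factor $C$. This proves (10).

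**Step 2: localization.** Let $\mu_t=\langle\Lambda\rangle_t$, $F_\xi=(\Lambda-\xi)^2$ and $v_t=\langle F_{\mu_t}\rangle_t$. The matrices $Y_1=[S,\Lambda]$ and $Y_2=[S,Y_1]$ satisfy $\|Y_1\|\le C\kappa\delta$ and $\|Y_2\|\le C\kappa\delta^2$. Moreover,

$$[S,[S,F_\xi]]=(\Lambda-\xi)Y_2+Y_2(\Lambda-\xi)+2Y_1^2,\qquad\|(S-\xi)\hat z_t\|\le\langle F_\xi\rangle_t^{1/2}+2\kappa .$$

The modulus does not change diagonal quadratic forms. Hence (9) and (10) give

$$|\mathbb E_t\mu_{t+1}-\mu_t|\le C\kappa\delta^2,\qquad\mathbb E_t\langle F_\xi\rangle_{t+1}\le\langle F_\xi\rangle_t+C\kappa\delta\big(\langle F_\xi\rangle_t+\delta^2\big).\tag{11}$$

Put $u_*=\langle u(S)\rangle_t$ and $y=(u(S)-u_*)\hat z_t$. Then $y\perp\hat z_t$ and $\|y\|\le C\sigma_t$. Using (9), (10), (6) and $\sqrt{v_t}\le\sigma_t+2\kappa$, we get

$$\begin{aligned}\mathbb E_t\big[(u_{j_{t+1}}-u_*)(\mu_{t+1}-\mu_t)\big]&=y^\top(S-\kappa A)\hat z_t+O(\kappa\delta^2)\\&\ge\sigma_t^2-C\kappa\sigma_t-C\kappa^2\ \ge\ v_t/4-C\kappa^2 .\end{aligned}$$

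By Cauchy–Schwarz, $\mathbb E_t(\mu_{t+1}-\mu_t)^2\ge cv_t^2-C\kappa^4$. Now $v_{t+1}=\langle F_{\mu_t}\rangle_{t+1}-(\mu_{t+1}-\mu_t)^2$. Combining this with (11), and absorbing $C\kappa\delta v_t$ by Young's inequality, gives

$$\mathbb E_tv_{t+1}\le v_t-cv_t^2+C\delta^4/M .$$

Since $v_0=0$, Jensen's inequality and induction give

$$\mathbb Ev_t\le C\delta^2M^{-1/2}\qquad\text{for all }t.\tag{12}$$

Divide time into *windows* of length $\tau=\lceil\sqrt M/\delta^2\rceil$. For a window starting at $t_0$, its *site* $n$ is the index for which $\lambda_n$ is nearest to $\mu_{t_0}$. Put $f_t=\langle F_{\lambda_n}\rangle_t$. Then $f_{t_0}\le2v_{t_0}$, and $\kappa\delta\tau\le2M^{-1/2}$. Iterating (11) and using (12), we obtain for $t_0\le t\le t_0+\tau$

$$\mathbb E_{t_0}f_t\le C\big(v_{t_0}+\delta^2M^{-1/2}\big),\qquad\mathbb E\|(S-\lambda_n)\hat z_t\|^2\le C\delta^2M^{-1/2}.\tag{13}$$

Call the window *good* if $v_{t_0}\le\delta^2M^{-1/4}$ and $n<N$. For $t_0\le L$, (11) gives $\mathbb E(\mu_{t_0}-\lambda_1)\le CL\kappa\delta^2\le C/M$. This variable is nonnegative, and it is at least $\varrho/8$ when $n=N$. Together with (12), Markov's inequality shows that each window is good with probability at least $1-CM^{-1/4}$.

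**Step 3: progress in a good window.** Condition on the start of a good window. Let $X=(e_ne_{n+1}^\top+e_{n+1}e_n^\top)/2$ and $d=\lambda_{n+1}-\lambda_n$. Then

$$[S,[S,X]]=d^2X+Y',\qquad Y'=\kappa[A,[\Lambda,X]]+\kappa[\Lambda,[A,X]]+\kappa^2[A,[A,X]].$$

Here $\|Y'\|\le C\kappa\delta$. The three terms have $(n,n)$ entries $\kappa d$, $0$ and $O(\kappa^2)$. Since $\hat z_t\ge0$, we have $\langle X\rangle_t\ge0$ and $\|\hat z_t-e_n\|^2\le2f_t/\delta^2$.

Put $\zeta=\frac12\sum_jh_j'(\lambda_n)^2$. It lies in $[c,C]$, because $1\le u'=2\sum_ju_jh_jh_j'$. Equations (9) and (10), with $\xi=\lambda_n$, yield

$$\sum_j\langle H_jXH_j\rangle_t\le(1-\zeta\delta^2)\langle X\rangle_t-\zeta\kappa\delta\big(1-C/M-C\sqrt{f_t}/\delta\big).$$

Let $G_t=\mathbb E_t\langle X\rangle_{t+1}-\sum_j\langle H_jXH_j\rangle_t\ge0$ be the gain caused by the modulus. By (13), for large $M$,

$$\mathbb E_{t_0}\langle X\rangle_{t+1}\le(1-\zeta\delta^2)\,\mathbb E_{t_0}\langle X\rangle_t-\zeta\kappa\delta/2+\mathbb E_{t_0}G_t .$$

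Iterate over the window. Since $0\le\langle X\rangle_t\le1$ and $(1-\zeta\delta^2)^\tau\le e^{-c\sqrt M}$,

$$\sum_t\mathbb E_{t_0}G_t\ge\frac{1-e^{-c\sqrt M}}{2M}-e^{-c\sqrt M}\ge\frac1{4M}.$$

The matrix $S-2\kappa X$ has nonnegative entries, so the proof of Lemma 1 gives $\mathbb E_tr_{t+1}-r_t\ge2\kappa G_t$. Thus, in a good window,

$$\mathbb E_{t_0}r_{t_0+\tau}-r_{t_0}\ge\delta/(2M^2).\tag{14}$$

In every window the left side is nonnegative. Also $\mathbb E(r_{t_0+\tau}-r_{t_0})^2\le C\delta^2$, by (13).

**Step 4: many distinct sites.** Group the windows into *periods* of $M^5$ windows each. The first $L$ steps contain complete periods $0,\dots,k$, where $k\ge c_ML^{1/3}$ and $c_M>0$ depends on $M$. Let $\rho_i$ be the value of $r_t$ at the start of period $i$, and put $\Delta=M^3\delta/2$.

Write $\rho_i-\rho_{i-1}$ as the sum of the conditional means of its window increments, plus a martingale term. The martingale term has $L^2$ norm at most $C\delta M^{5/2}$. By (14) and the probability of a good window,

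$$\mathbb E\big(\Delta-(\rho_i-\rho_{i-1})\big)_+\le C\Delta M^{-1/4}.\tag{15}$$

Call period $i\ge1$ *fresh* if $\rho_i\ge\rho_l+\Delta/2$ for all $l<i$, and *stale* otherwise. Let $Z_i=\sum_{l=1}^i\min(\rho_l-\rho_{l-1},\Delta)$, so that $Z_i-Z_l\le\rho_i-\rho_l$ for $l<i$. The running maximum of $Z$ grows by at most $\Delta$ at each index, and by at most $\Delta/2$ at a stale one. Hence

$$Z_k\le k\Delta-(\Delta/2)\,\#\{\text{stale periods}\}.$$

By (15), the expected number of stale periods is at most $CkM^{-1/4}$.

**Step 5: reading the loop weights.** For $1\le i\le k$, let $\hat u_i$ be the mean of $u_{j_t}$ over the first window of period $i$, and let $n$ be the site of that window. Martingale orthogonality and (13) give

$$\mathbb E|\hat u_i-u(\lambda_n)|\le C\delta M^{-1/4},\qquad\mathbb E|\rho_i-\lambda_n|\le C\delta M^{-1/4}.$$

The *claim* of period $i$ is the pair $(n',\beta')\in[N]\times\{0,1\}$ for which $u(\lambda_*+(2n'+\beta')\delta)$ is nearest to $\hat u_i$. It depends only on the path. Call the period *correct* if its claim is $(n,\beta_n)$ and $|\rho_i-\lambda_n|\le\delta$. By (1) the candidate values are at least $\delta$ apart, so each period is correct with probability at least $1-CM^{-1/4}$. Periods that are both fresh and correct have distinct sites, because $\Delta/2>2\delta$.

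For each vertex, keep only the first claim made about it. The number of kept claims that agree with $\beta$ is at least

$$k-\#\{\text{stale periods}\}-2\,\#\{\text{incorrect periods}\}.$$

Let $\mathcal A_\beta$ be the set of paths on which at least $3k/4$ kept claims agree with $\beta$. For large $M$, Markov's inequality gives $P_\beta(\mathcal A_\beta)\ge1/2$.

A fixed path has at most $k$ kept claims, and they concern distinct bits. By Hoeffding's inequality, it belongs to at most a fraction $e^{-k/8}$ of the sets $\mathcal A_\beta$. Lemma 3 completes the proof. ∎

### 7.8 Proof of Proposition 2

The power responses are entire functions, so (A) holds. Fix $p=(j_1,\dots,j_L)\in\{1,2\}^L$. For $t=0,\dots,L$, take two vertices carrying the vectors $x_t=(1,1)/\sqrt2$ and $y_t=(1,-1)/\sqrt2$.

Let $S$ have eigenvectors $(x_{t-1}\pm y_t)/\sqrt2$, with eigenvalues $(0,1/2)$ if $j_t=1$ and $(1/4,3/4)$ if $j_t=2$. Set $S=0$ on $y_0$ and $x_L$. Then $h_{j_t}(S)x_{t-1}=y_t$, the other filter annihilates $x_{t-1}$, and $|y_t|=x_t$. The input $(S,x_0)$ thus sends all its energy along $p$. Lemma 3, whose proof does not use nonnegativity of $S$, applies with $\mathcal A_p=\{p\}$ and $\alpha=2^{-L}$. ∎
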